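\documentclass[draftcls, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Near-Exact Polynomial-Time Detection at High SNR in the Presence of Arbitrary ISI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of uncoded binary data on Gaussian ISI channels of arbitrary memory. We give a randomized detector that samples the posterior distribution of the data to within expected total variation $\epsilon$. Its running time is polynomial in $1/\epsilon$ and in $N$, the sum of the block length and the memory. It works for every impulse response, provided that a regularized decision-feedback SNR exceeds a constant times $\ln(B+\ln(N/\epsilon))$, where $B$ is the peak of the SNR spectrum. Under this condition, it reproduces the BCJR soft outputs and the maximum-likelihood (ML) word error rate to within $\epsilon$. On channels that pass more than half of the band and have a polylogarithmic peak-to-average spectral ratio, it follows that the ML word error rate is asymptotically attained in polynomial time at every SNR, up to an inverse-polynomial term. These channels include every fixed two-dimensional channel, as well as band-limited channels on which linear programming detection fails. The constants are absolute but large.
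\end{abstract}

\section{Introduction}
The optimal receivers for a channel with intersymbol interference (ISI) are the Viterbi detector \cite{Forney}, which finds the maximum-likelihood (ML) word, and the BCJR algorithm \cite{BCJR}, which finds the a posteriori probabilities (APP) of the symbols. For binary inputs and channel memory $\mu$, both use a trellis with $2^\mu$ states. This rules them out for long responses, such as those of faster-than-Nyquist signaling \cite{Mazo}. It also rules them out for two-dimensional (2-D) channels, whose effective memory grows with the width of the page. ML detection on 2-D channels is in fact NP-hard when the received samples are arbitrary \cite{OR}. A receiver, however, only has to handle the samples that the channel is likely to produce.

Taghavi and Siegel \cite{TS} sought ML performance at a cost polynomial in $\mu$, using a linear programming (LP) relaxation on the graph of the channel autocorrelation. The relaxation is exact on their \emph{LP-proper} channels, which obey a sign condition. On their \emph{LP-improper} channels, it fails even without noise. Kudekar \emph{et al.} \cite{KJC} studied tighter relaxations for 2-D channels by simulation. Kim and Pfister \cite{KP} worked with an LP on the trellis, whose size is again exponential in $\mu$. For the related square Gaussian MIMO channel, Papailiopoulos \cite{Pap} recently obtained exact recovery in polynomial time at the first-order ML threshold.

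APP detection amounts to sampling from an Ising model. The spectral condition of Eldan \emph{et al.} \cite{EKZ} makes this efficient for every impulse response at low SNR. At low temperature, Kumar \emph{et al.} \cite{KSTZ} and Paliy and Sohn \cite{PS} obtained samplers for Ising measures in which few spins deviate from a reference configuration, under conditions on the interaction matrix. An ISI channel at high SNR presents two further difficulties. Its strong couplings and spectral nulls create long error events of small energy, and a good reference configuration has to be found in the first place.

In this work we show that, above a modest SNR threshold, the exponential complexity can be avoided on every ISI channel. The posterior can be sampled to any inverse-polynomial accuracy, on average over the channel output, in time polynomial in the block length and the memory (Theorem \ref{main}). Nothing is assumed about the number, signs, positions, or decay of the taps. The threshold is stated in terms of a regularized SNR $\gamma$ of the decision-feedback equalizer (DFE). If the peak SNR is within a constant factor of $\gamma$, and $N$ samples are received, it is of order $\ln\ln N$. In comparison, the DFE needs an SNR of order $\ln N$ to recover the block. We deduce that the ML word error rate (WER) is asymptotically attainable at \emph{all} SNR values, up to an inverse-polynomial term, on channels that pass more than half of the band and have no very large spectral peak (Theorem \ref{allsnr}).

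The detector processes the block from left to right. It combines resampling with Markov chain moves, as in \cite{GB}, and each move flips an entire error event, as in polymer dynamics \cite{CGG}. The analysis compares two independent samples of the posterior and exchanges connected pieces of their disagreement. This exchange is Houdayer's cluster move \cite{Hou}, which we use as a proof device. It yields a weak Poincar\'e inequality, a tool applied to annealing by Huang \emph{et al.} \cite{HMRW}. We also use the Peierls argument, the Skorokhod embedding, Maurey's sampling argument, and the Nishimori identity, by which the transmitted word is itself a sample of the posterior.

Section II gives the channel model, the main theorem, and the detector. Section III contains the performance analysis. In Section IV we derive the consequences for ML detection, and Section V concludes.

\section{Sequential Formulation of the Equalization Problem}
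\subsection{Channel Model}
Let $h(D)=\sum_{i=0}^{\mu}h_iD^i$ be a real transfer polynomial, let $n$ be the block length, and put $N=n+\mu$. The receiver observes
\begin{equation}
r=Hx+z,
\end{equation}
where $H$ is the $N\times n$ matrix with $H_{t,s}=h_{t-s}$ and $z$ is standard Gaussian. The SNR is thus absorbed in $h$. The symbols $x_s$ are independent and uniform on $\{\pm1\}$ for $s$ in a given set $V\subseteq\{1,\ldots,n\}$, and are zero elsewhere. Positions outside $V$ represent guard symbols, or known symbols that have been subtracted. We write
\begin{equation}
S(\omega)=|h(e^{i\omega})|^2,\qquad B=\max_\omega S(\omega).
\end{equation}

\begin{notation}
The size of the support of a vector $f$ is $|f|$, and $\|\cdot\|$ is the Euclidean or spectral norm. The word obtained from $x$ by negating the symbols in a set $F$ is $x^F$. The posterior distribution of $x$ given $r$ is $\pi$.
\end{notation}

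\subsection{APP Detection}
For an accuracy $0<\epsilon\le1/100$, put $Q=N/\epsilon$ and $\Lambda=\ln Q$, and define
\begin{equation}
\gamma=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\ln\big(S(\omega)+1/\Lambda\big)\,d\omega\Big).
\end{equation}
This quantity lies between the SNR of the zero-forcing DFE and that of the biased MMSE-DFE.

Running time is measured in operations on real numbers, including elementary functions and draws from fixed one-dimensional distributions. As is customary for decision-feedback receivers, the spectral factor in (\ref{factor}) below is regarded as given.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every $h$, $n$, $V$ and $\epsilon\le1/100$ satisfying
\begin{equation}\label{hyp}
\gamma\ \ge\ C\ln(B+\Lambda),
\end{equation}
randomized algorithms running in time $(N/\epsilon)^C$ produce the following from $r$:
\begin{enumerate}
\item a word whose conditional law $\nu$ given $r$ satisfies $\E\|\nu-\pi\|_{\TV}\le\epsilon$;
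\item numbers $\hat p_s$ with $\E\max_{s\in V}|\hat p_s-\Pr(x_s=1\mid r)|\le\epsilon$;
\item a decision whose WER exceeds that of ML detection by at most $\epsilon$.
\end{enumerate}
\end{theorem}

For example, if $B\le K\gamma$, then (\ref{hyp}) holds once $\gamma$ exceeds a constant times $\ln(K+\ln(N/\epsilon))$.

The proof occupies the rest of this section and Section III. It uses the parameters
\begin{equation}
\theta=Q^{-a},\qquad \tau=\ln(7N/\theta),\qquad L=\lceil c_0(B+\Lambda)\rceil,
\end{equation}
where the absolute constants $a$, $c_0$ and $C$ are chosen sufficiently large, in this order. Dividing $\epsilon$ by a constant only changes $C$, so we may assume that $Q$ exceeds any given constant. We call a quantity \emph{negligible} if it is at most $Q^c\theta^{1/c}$ for an absolute constant $c$ that does not depend on $a$. The final choice of $a$ makes each such quantity smaller than any desired power of $1/Q$.

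Let $g(D)$ be the polynomial of degree at most $\mu$, with no zeros in the closed unit disc, for which
\begin{equation}\label{factor}
|g(e^{i\omega})|^2=S(\omega)+1/\tau,\qquad \Gamma\triangleq g_0>0.
\end{equation}
By Jensen's formula, $\Gamma^2$ is the geometric mean of $S+1/\tau$. Since $\tau\le(a+2)\Lambda$, we have $\Gamma^2\ge\gamma/(a+2)$. Therefore
\begin{equation}\label{gamma}
\Gamma^2\ge6000\ln L,\qquad \max_\omega|g(e^{i\omega})|^2\le L.
\end{equation}

Let $R$ be the $N\times N$ lower-triangular matrix with $R_{t,s}=g_{t-s}$, and let $R_t$ be its leading $t\times t$ block. The matrix $R^{-1}$ is a block of the causal filter $1/g$, so $\|R^{-1}\|^2\le\tau$. Hence $R^TR-I/\tau$ is positive semidefinite, and its leading $n\times n$ block is $H^TH$. We can therefore append $\mu$ columns to $H$ to obtain a square matrix $\bar H$ with
\begin{equation}\label{Hbar}
\bar H^T\bar H+I/\tau=R^TR.
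\end{equation}
After padding $x$ with zeros, $r=\bar Hx+z$.

The case $B>Q$ is elementary. We have $R^{-T}\bar H^Tr=Rx+R^{-T}(\bar H^Tz-x/\tau)$, and by (\ref{Hbar}) each entry of the last term is sub-Gaussian with variance parameter at most $1$. Decision feedback thus errs with probability at most $2Ne^{-\Gamma^2/2}\le\epsilon$. This probability equals the expected total variation between the decision and $\pi$, which gives part 1 of the theorem. From now on, $B\le Q$.

\subsection{Interpolation by Dithering}
We wish to introduce the symbols one at a time, treating the later ones as Gaussian. The receiver can make this treatment almost exact by adding noise of its own.

Let $T$ be the time at which a standard Brownian motion leaves $(-1,1)$. The exit point is uniform on $\{\pm1\}$ and independent of $T$, and $\E e^T=1/\cos\sqrt2<7$. For each $s\in V$, the receiver draws a copy $T_s$ of $T$, and then a centered Gaussian $\zeta_s$ of variance $\max(\tau-T_s,0)$. For the other $s\le N$, it draws a centered Gaussian $\zeta_s$ of variance $\tau$. By the strong Markov property, $x_s+\zeta_s$ can be coupled with the Brownian motion at time $\tau$, except with probability $\Pr(T>\tau)\le7e^{-\tau}=\theta/N$.

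For $0\le t\le N$, let $r^{(t)}=r+\bar H\zeta_{>t}$, where $\zeta_{>t}$ has its first $t$ entries set to zero. We define \emph{model $t$} by
\begin{equation}
r^{(t)}=\bar H\,(x_{\le t},v_{>t})+z,
\end{equation}
where the $v_s$ are independent centered Gaussians of variance $\tau$, independent of $(x_{\le t},\zeta_{\le t},z)$. With $v=x+\zeta$, the actual law of $(x_{\le t},\zeta_{\le t},v_{>t},z)$ is within $\theta$ of model $t$ in total variation.

Let $\Omega_t$ be the set of possible values of $x_{\le t}$, and let $\pi_t$ be the posterior on $\Omega_t$ given $r^{(t)}$, computed in model $t$. Then $\pi_0$ is trivial and $\pi_N=\pi$.

\begin{lemma}\label{interp}
Put $P_t=R_t^TR_t-I/\tau$.
\begin{enumerate}
\item We have $\pi_t(x)\propto\exp(q_t^Tx-\frac12x^TP_tx)$, where $q_t$ is a linear function of $r^{(t)}$. In model $t$, $q_t=P_tx_{\le t}+w$, where $w$ is centered Gaussian with covariance $P_t$ and is independent of $x_{\le t}$.
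\item If $\cC\subseteq\Omega_t$ is determined by $(r^{(t)},\zeta_{\le t})$, then $|\E\pi_t(\cC)-\Pr(x_{\le t}\in\cC)|\le2\theta$.
\item For $t<N$, we have $\pi_{t+1}(x,b)=\pi_t(x)\ell_t(x,b)/Z_t$, where $\ell_t>0$ is efficiently computable and $\ell_t(x)\triangleq\sum_b\ell_t(x,b)\le1$. For every $\xi>0$, $\Pr(Z_t<\xi)\le Q^2\xi+2\theta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
After integrating out $v_{>t}$, model $t$ is a Gaussian linear model for $x_{\le t}$. By (\ref{Hbar}), its Fisher matrix is the Schur complement of $R^TR$ onto the first $t$ coordinates, minus $I/\tau$. This equals $P_t$, and $q_t$ is the matched filter output. Part 1 follows. In part 2, the two quantities are equal in model $t$, and each changes by at most $\theta$ under the actual law.

For part 3, let $p(v\mid x)$ be the density of $v_{t+1}$ given $x_{\le t}=x$ and $r^{(t)}$ in model $t$. It is Gaussian with variance $\Gamma^{-2}$, so it is bounded by $\Gamma$. Put $\zeta=\zeta_{t+1}$. Since
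\[
r^{(t+1)}-\bar H(x,b,v_{>t+1})=r^{(t)}-\bar H(x,b+\zeta,v_{>t+1}),
\]
we have $\pi_{t+1}(x,b)\propto\pi_t(x)\,p(b+\zeta\mid x)\,e^{(b+\zeta)^2/(2\tau)}$. As $b^2$ is constant, we may take
\begin{equation}
\ell_t(x,b)=\frac1{2\Gamma}\,p(b+\zeta\mid x)\,e^{(b\zeta-|\zeta|)/\tau}.
\end{equation}
Let $p(v)=\sum_x\pi_t(x)p(v\mid x)$. If $|\zeta|\le2\tau$, then $Z_t\ge e^{-4}p(v_{t+1})/(2\Gamma)$. Each of $|\zeta|$ and $|v_{t+1}|$ exceeds $2\tau$ with probability at most $2e^{-2\tau}$, the latter in model $t$. In that model, we also have $\Pr(p(v_{t+1})<\xi',\,|v_{t+1}|\le2\tau)\le4\tau\xi'$ for all $\xi'>0$. Hence $\Pr(Z_t<\xi)\le8e^4\Gamma\tau\xi+4e^{-2\tau}+\theta$, and $\Gamma^2\le2Q$ completes the proof.
\end{IEEEproof}

\subsection{Error Events and the Detector}
We keep only the strong edges of the autocorrelation graph. Put
\begin{equation}
m=3L,\qquad \bar m=30L^4,\qquad \delta=L^{-14},\qquad \Delta=L^{61}.
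\end{equation}
For integers $t,s,s'$, define $(G_t)_{s,s'}=\sum_{j\le t}g_{j-s}g_{j-s'}$. Then $\|G_t\|\le L$, and $G_t$ agrees with $R_t^TR_t$ on $\{1,\ldots,t\}$.

Two sites $s,s'$ are \emph{adjacent} if $|(G_t)_{s,s'}|>\delta$ for some $t$. This relation is invariant under translation. Let $\cN(s)$ be the set of sites adjacent to $s$, which includes $s$ itself.

\begin{lemma}\label{degree}
For every $s$, $|\cN(s)|\le\Delta$.
\end{lemma}

\begin{IEEEproof}
Let $c_t$ be column $s$ of $G_t$. Then $\|c_t\|\le L$ and $\|c_t-c_{t'}\|^2\le L\,|(G_t)_{s,s}-(G_{t'})_{s,s}|$. Divide $[0,L]$ into $4L^2/\delta^2$ equal intervals, and choose one $t$ for each interval that contains a value $(G_t)_{s,s}$. Every $c_t$ is within $\delta/2$ of a chosen column. Each chosen column has at most $4L^2/\delta^2$ entries of magnitude above $\delta/2$. Hence $|\cN(s)|\le16L^{60}$.
\end{IEEEproof}

Let $\bar g$ be obtained from $g$ by deleting the taps of magnitude at most $\sqrt{2\delta}$. Since $(G_j-G_{j-1})_{s,s'}=g_{j-s}g_{j-s'}$,
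\begin{equation}\label{row}
\bar g_{j-s}\,\bar g_{j-s'}\ne0\quad\Longrightarrow\quad s\text{ and }s'\text{ are adjacent}.
\end{equation}
In particular, $s$ is adjacent to $j$ whenever $\bar g_{j-s}\ne0$.

\begin{definition}
An \emph{error event} is a nonzero sequence $f$ over $\{0,\pm1\}$ whose support is connected and has at most $\bar m$ sites. A \emph{break} of $f$ is a time $j$, not later than the last site of the support, at which $|(\bar g*f)_j|\ge\Gamma/2$. The \emph{order} $k(f)$ is the number of breaks.
\end{definition}

The first site of the support is a break, so $k(f)\ge1$. Since $\bar m\sqrt{2\delta}\le\Gamma/6$, we have $|(g*f)_j|\ge\Gamma/3$ at each break. Thus, if $f$ is supported in $\{1,\ldots,t\}$,
\begin{equation}\label{energy}
\|R_tf\|^2\ge k(f)\,\Gamma^2/9.
\end{equation}
An error event can be long and still have small energy. The next lemma shows that the number of error events is governed by their order, whatever their length.

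\begin{lemma}\label{count}
At most $L^{262k}$ error events of order $k$ contain a given site in their support. They can be listed in time $L^{262k}Q^{O(1)}$.
\end{lemma}

\begin{IEEEproof}
Mark the support of $f$ and its breaks. By (\ref{row}), the marked set is connected and has at most $\bar m\Delta$ sites. Insert its sites in increasing order, and call the connected components at any stage \emph{clusters}. Call a site \emph{forced} if it is not a break and, when inserted, is adjacent to exactly one cluster.

A marked site $j$ that is not a break has $f_j\ne0$, and the term $\Gamma f_j$ must be partly cancelled in $(\bar g*f)_j$. It is therefore adjacent to an earlier site of the support. Hence only breaks start new clusters, at most $k-1$ sites merge clusters, and fewer than $2k$ sites are unforced.

We claim that a forced site $j$, and its value $f_j$, are determined by the adjacent cluster $X$ and the restriction $f_X$. By (\ref{row}),
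\[
|\Gamma f_j+(\bar g*f_X)_j|<\Gamma/2.
\]
This determines $f_j$ once $j$ is known, and it gives $|(\bar g*f_X)_j|>\Gamma/2$. Let $j^*\le j$ be the first time after $\max X$ with $|(\bar g*f_X)_{j^*}|\ge\Gamma/2$, and suppose that $j^*<j$. By (\ref{row}), all sites contributing to $(\bar g*f)_{j^*}$ lie in $X$, so $j^*$ is a break adjacent to $X$. Then $j^*$ belongs to $X$, contradicting $j^*>\max X$. Hence $j=j^*$, which proves the claim.

Now form a rooted tree on the unforced sites. The children of a site are the last unforced sites of the clusters that it joins. Label each node with the following data:
\begin{itemize}
\item its value in $\{0,\pm1\}$;
\item the number, less than $\bar m$, of forced sites added to its cluster before the next unforced one;
\item the rank in that cluster of a site adjacent to the parent, and the offset from this site to the parent.
\end{itemize}
At the root, the last item is replaced by the rank of the given site. By translation invariance, there are at most $\Delta$ possible offsets.

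Working from the leaves to the root, the labels determine each cluster up to translation, and finally $f$ itself. There are at most $4^{2k}$ plane trees with fewer than $2k$ nodes. The number of labeled trees is thus at most $(12\bar m^2\Delta^2)^{2k}\le L^{262k}$. Each can be decoded and checked in polynomial time.
\end{IEEEproof}

Let $k_0=\lfloor\ln(N/\theta)/\ln L\rfloor$. Let $\cF$ consist of the empty set and the supports of all error events in $V$ that have at most $m$ sites and order at most $k_0$. This list does not depend on $r$. By Lemma \ref{count} and the choice of $c_0$,
\begin{equation}\label{list}
|\cF|\le3N(N/\theta)^{262},\qquad |\cF|\,e^{-L/2}\le\theta.
\end{equation}

Let $M_t$ be the following Metropolis chain on $\Omega_t$. With probability $1/2$, it stays in place. Otherwise it picks $F\in\cF$ uniformly and, if $F\subseteq\{1,\ldots,t\}$, moves from $x$ to $x^F$ with probability $\min\{1,\pi_t(x^F)/\pi_t(x)\}$.

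\begin{algorithm}\label{alg}
Put $Q_1=\lceil Q^{13}\rceil$. Draw $\zeta$, and start from the empty word. For $t=0,\ldots,N-1$:
\begin{enumerate}
\item Run $M_t$ from the current word, and record $Q_1$ states at intervals of $2Q_1|\cF|$ steps.
\item Choose a recorded state $x$ and a next symbol $b$ with probability proportional to $\ell_t(x,b)$. Make $(x,b)$ the current word.
\end{enumerate}
Output the final word.
\end{algorithm}

By (\ref{list}), the running time is at most an absolute power of $Q$.

\section{Performance Analysis}
In Sections III-A and III-B, we fix $t$ and work in model $t$. We let $x,x'$ be independent samples of $\pi_t$ given $q_t$, and put $e=(x-x')/2$, padded with zeros to length $N$. We may take $x$ to be the transmitted prefix.

\subsection{Characterization of the Disagreement}
Let $E$ be the support of $e$. The \emph{components} of $e$ are its restrictions to the connected components of $E$. Let $A_t$ be obtained from $G_t$ by deleting all entries between adjacent sites, including the diagonal. The entries of $A_t$ have magnitude at most $\delta$, but the sum of their magnitudes along a row may grow with $\mu$. Put
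\begin{equation}
\eta=\frac1{100\bar m},\qquad \kappa^2=mL\delta^2=3L^{-26}.
\end{equation}

\begin{definition}
A vector $e\in\{0,\pm1\}^N$ is \emph{dilute} if, for all $s,t'\in\{1,\ldots,N\}$,
\begin{itemize}
\item[(D1)] every component has at most $m$ sites;
\item[(D2)] $|E\cap\cN(s)|\le mL$;
\item[(D3)] $\sum_{s'\in E}(A_{t'})_{s,s'}^2\le\kappa^2$;
\item[(D4)] $\|(A_{t'})_{E,E}\|\le\eta$;
\item[(D5)] $|(A_{t'}e)_s|\le\eta$.
\end{itemize}
It is \emph{weakly dilute} if (D1) holds with $\bar m$ in place of $m$, and (D4) and (D5) hold with $2\eta$ in place of $\eta$. We write $x\approx x'$ if $(x-x')/2$ is dilute.
\end{definition}

We will show that a small change to a dilute vector leaves it weakly dilute, and that a weakly dilute disagreement is almost always dilute.

\begin{lemma}\label{stable}
Changing at most $m$ entries of a dilute vector, within $\{0,\pm1\}$, gives a weakly dilute vector.
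\end{lemma}

\begin{IEEEproof}
By (D2), the new sites are adjacent to at most $m^2L$ old components. Hence every new component has at most $m+m^3L\le\bar m$ sites. By (D3), the norm in (D4) grows by at most $\sqrt m\,\kappa+m\delta\le\eta$. The quantity in (D5) grows by at most $2m\delta\le\eta$.
\end{IEEEproof}

For components $f_1,f_2,\ldots$ of $e$, define $J_{i,i'}=f_i^TP_tf_{i'}=f_i^TA_tf_{i'}$ for $i\ne i'$, and $J_{i,i}=0$. For a vector $u$, put $y=\sum_iu_if_i$. Then $u^TJu=y^TA_ty-\sum_iu_i^2f_i^TA_tf_i$. The weak forms of (D1) and (D4) therefore give
\begin{equation}\label{J}
\|J\|\le4\eta\bar m=0.04.
\end{equation}

\begin{lemma}\label{signs}
Condition on $q_t$, on $x+x'$, and on the components of $e$ up to sign, so that $e=\sum_i\sigma_if_i$ with random signs $\sigma_i$. Suppose that (D1) and (D4) hold. Then $\sigma$ and $-\sigma$ have the same law. Moreover, for every function $\psi$ and nonzero vector $u$,
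\begin{align}
\Var\psi(\sigma)&\le\tfrac12\sum_i\E\big(\psi(\sigma)-\psi(\sigma^{\{i\}})\big)^2,\label{signPI}\\
\Pr(|u^T\sigma|>\eta)&\le2\exp\big(-\eta^2/(4\|u\|^2)\big).\label{signtail}
\end{align}
\end{lemma}

\begin{IEEEproof}
With $c=(x+x')/2$, we have $\pi_t(x)\pi_t(x')\propto\exp(2q_t^Tc-c^TP_tc-e^TP_te)$. Hence the law of $\sigma$ is proportional to $\exp(-\sigma^TJ\sigma)$, which is symmetric.

Theorem 1 of \cite{EKZ} states that a law proportional to $\exp(\frac12\sigma^TJ'\sigma+b^T\sigma)$, with $0\preceq J'\prec I$ and arbitrary $b$, satisfies
\[
(1-\|J'\|)\Var\psi\le\sum_i\E\Var(\psi\mid\sigma_{i'},\,i'\ne i).
\]
Take $J'=2\|J\|I-2J$, whose norm is at most $0.16$. Each conditional variance is at most a quarter of the corresponding squared difference, which gives (\ref{signPI}).

The same bound holds for every $b$, so $u^T\sigma$ has variance at most $2\|u\|^2$ under every exponential tilt. Its mean without a tilt is zero. Therefore $\ln\E e^{su^T\sigma}\le s^2\|u\|^2$ for all real $s$, and (\ref{signtail}) follows.
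\end{IEEEproof}

For an error event $f$, put $\rho(f)=2(2/3)^{|f|}e^{-k(f)\Gamma^2/18}$. By (\ref{gamma}) and Lemma \ref{count}, for every site $s$,
\begin{equation}\label{sumrho}
\sum_{f:\,f_s\ne0}(3/2)^{|f|}\rho(f)\le2\sum_{k\ge1}L^{-63k}\le p\triangleq L^{-62}.
\end{equation}

\begin{lemma}\label{peierls}
Let $f_1,\ldots,f_j$ be distinct error events, and let $F$ be the union of their supports. Let $\mathcal A$ be the event that $e$ is weakly dilute and has $f_1,\ldots,f_j$ among its components. Then
\begin{align}
\Pr(\mathcal A\mid q_t,x)&\le\min\big\{1,\ e^{0.16j}\pi_t(x^F)/\pi_t(x)\big\},\label{cond}\\
\Pr(\mathcal A)&\le\prod_i\rho(f_i).\label{prod}
\end{align}
\end{lemma}

\begin{IEEEproof}
We may assume that $\mathcal A$ is possible. Put $f=\sum_if_i$. On $\mathcal A$, the word $x$ agrees with $f$ on $F$, so $x^F=x-2f$. Writing $e=f+e'$, we have
\[
\frac{\pi_t(x-2e)}{\pi_t(x-2e')}=\frac{\pi_t(x^F)}{\pi_t(x)}\exp(-4f^TP_te').
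\]
Also, $|f^TP_te'|=|f^TA_te-f^TA_tf|\le4\eta|f|\le0.04j$. The map $e\mapsto e'$ is injective, so summing over $e$ gives (\ref{cond}).

By Lemma \ref{interp}, $\pi_t(x^F)/\pi_t(x)=\exp(-2w^Tf-2f^TP_tf)$. We use $\min\{1,y\}\le\sqrt y$ and average over $w$. Since $x$ agrees with $f$ on $F$ with probability $2^{-|f|}$,
\[
\Pr(\mathcal A)\le2^{-|f|}e^{0.08j}\exp(-\tfrac12f^TP_tf).
\]
By (\ref{energy}) and (\ref{J}), $f^TP_tf\ge\sum_ik(f_i)\Gamma^2/9-|f|/\tau-0.04j$. As $e^{1/(2\tau)}\le4/3$ and $e^{0.1}\le2$, we obtain (\ref{prod}).
\end{IEEEproof}

The main step in the next lemma is (D4). It is an analogue of the random paving theorem of Bourgain and Tzafriri \cite{BT}, for a random set about which only (\ref{prod}) is known.

\begin{lemma}\label{gap}
Each of the following events has probability at most $e^{-L/2}$:
\begin{enumerate}
\item $e$ satisfies (D1)--(D4) but not (D5);
\item $e$ is weakly dilute but not dilute.
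\end{enumerate}
Moreover, the probability that $e$ is dilute and has a component whose support is not in $\cF$ is at most $\theta$.
\end{lemma}

\begin{IEEEproof}
By (\ref{prod}) and Lemma \ref{count}, the last probability is at most $2N\sum_{k>k_0}L^{-63k}\le\theta$. For the other two, we consider the conditions in turn.

\subsubsection{Conditions (D1)--(D3)}
By (\ref{sumrho}) and (\ref{prod}), $e$ is weakly dilute and violates (D1) with probability at most $N(2/3)^m\le Ne^{-L}$. Let $\mathcal W$ be the event that $e$ is weakly dilute and satisfies (D1). We claim that, for fixed weights $u_s\in[0,1]$ and any $y>0$,
\begin{equation}\label{chernoff}
\Pr\Big(\mathcal W,\ \sum_{s\in E}u_s\ge my\Big)\le\exp\Big(2p\sum_su_s-y\Big).
\end{equation}
To see this, let $u(f)$ be the total weight on the support of $f$. On $\mathcal W$, each component has $u(f)\le m$. Hence $\exp(\sum_{s\in E}u_s/m)$ is at most the product of $1+2u(f)$ over the components. Expanding this product and applying (\ref{prod}), we bound its expectation on $\mathcal W$ by $\exp(2\sum_f\rho(f)u(f))\le\exp(2p\sum_su_s)$. Markov's inequality gives (\ref{chernoff}).

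Now take $y=L$. For (D2), use the indicator of $\cN(s)$, whose sum is at most $L^{61}$. For (D3), use the weights $(A_{t'})^2_{s,s'}/\delta^2$, whose sum is at most $L^{30}$. Each instance of these conditions fails on $\mathcal W$ with probability at most $e^{1-L}$.

\subsubsection{Condition (D4)}
Suppose that $\mathcal W$ and (D3) hold, and that (D4) fails for some $t'$. We show that $E$ then has a large intersection with one of a small number of fixed sets. Let $G$ be the restriction of $G_{t'}$ to $\{1,\ldots,N\}$, and put
\[
\beta=\frac{\eta}{8L},\qquad \phi=\frac{4\kappa^2}{\beta^2},\qquad \beta_1=\frac{\beta^2}{64L^2}.
\]
These are constant multiples of $L^{-5}$, $L^{-16}$ and $L^{-12}$, respectively.

The part of $(A_{t'})_{E,E}$ lying within components has norm at most $m\delta\le\eta/2$. Assign each component at random to one of two sets $E_1,E_2$. The remaining part equals four times the expectation of the block $G_{E_1,E_2}$, padded with zeros. Hence $\|G_{E_1,E_2}\|>\eta/8$ for some assignment.

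A unit vector with sorted magnitudes $y_1\ge y_2\ge\cdots$ is a positive combination of normalized $\{0,\pm1\}$-vectors. The total weight of this combination is $\sum_ky_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\ln N}\le\sqrt L$. Applying this to the two leading singular vectors, we find nonzero $\{0,\pm1\}$-vectors $u,v$, supported on opposite sides of the assignment, with
\begin{equation}\label{flat}
u^TGv\ge\beta\sqrt{|u||v|},\qquad |u|\ge|v|.
\end{equation}
Let $U$ be the support of $u$. By (D3), $\|G_{U,s}\|\le\kappa$ for each $s$ in the support of $v$. Thus $u^TGv\le\kappa|v|\sqrt{|u|}$, and (\ref{flat}) gives $|v|\ge4/\phi$.

Restrict $v$ to a uniformly random subset of $j=\lceil\phi|v|\rceil$ sites of its support, and multiply by $|v|/j$. The resulting vector $\tilde v$ has mean $v$, and
\[
\|\tilde v\|^2\le|v|/\phi,\qquad \E\|(G(\tilde v-v))_U\|^2\le|v|^2\kappa^2/j\le\beta^2|v|/4.
\]
Fix a subset for which $\|(G(\tilde v-v))_U\|\le\frac\beta2\sqrt{|v|}$. By (\ref{flat}), the vector $(G\tilde v)_U$ has $\ell_1$-norm at least $\frac\beta2\sqrt{|u||v|}$. Its Euclidean norm is at most $2L\sqrt{|v|}$. Define
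\[
W=\Big\{s:\ |(G\tilde v)_s|\ge\tfrac\beta4\sqrt{|v|/|u|}\Big\}.
\]
The sites of $U\cap W$ contribute at least $\frac\beta4\sqrt{|u||v|}$ to the $\ell_1$-norm. The Cauchy--Schwarz inequality and the bound $\|G\tilde v\|^2\le L^2|v|/\phi$ now give
\[
|E\cap W|\ge\beta_1|u|,\qquad |W|\le\frac{|u|}{4\beta_1\phi}.
\]

For each value $k=|u|\ge4/\phi$, the set $W$ is determined by $t'$, $|v|$, and at most $2\phi k$ signed sites. There are thus at most $N^2(2N)^{2\phi k}\le e^{L\phi k}$ possible sets, and this family does not depend on $e$. By (\ref{chernoff}), each of its sets satisfies
\[
\Pr(\mathcal W,\ |E\cap W|\ge\beta_1k)\le\exp\Big(\frac{pk}{2\beta_1\phi}-\frac{\beta_1k}m\Big)\le e^{-2L\phi k}.
\]
Here we used that $p/(\beta_1\phi)$, $\beta_1/m$ and $L\phi$ have orders $L^{-34}$, $L^{-13}$ and $L^{-15}$. Summing over the sets and over $k$, we find that this case has probability at most $Ne^{-4L}$.

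\subsubsection{Condition (D5)}
Conditions (D1)--(D4) depend only on $E$, so Lemma \ref{signs} applies whenever they hold. We have $(A_{t'}e)_s=\sum_i\sigma_i(A_{t'}f_i)_s$, and $\sum_i(A_{t'}f_i)_s^2\le m\kappa^2$ by (D1) and (D3). Since $\eta^2/(4m\kappa^2)\ge L$, inequality (\ref{signtail}) bounds the probability of the first event of the lemma by $2N^2e^{-L}$.

Adding all these bounds gives $O(N^2e^{-L})\le e^{-L/2}$ for the second event.
\end{IEEEproof}

\subsection{A Weak Poincar\'e Inequality}
For a function $\varphi$ on $\Omega_t$, define
\begin{equation}
\cD_t(\varphi)=\sum_{F}\sum_x\min\{\pi_t(x),\pi_t(x^F)\}\big(\varphi(x)-\varphi(x^F)\big)^2,
\end{equation}
where $F$ runs over the members of $\cF$ contained in $\{1,\ldots,t\}$. Thus $\cD_t(\varphi)=4|\cF|\langle\varphi,(I-M_t)\varphi\rangle_{\pi_t}$. To measure how far $\approx$ is from being transitive, define
\begin{equation}
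\chi_t=\pi_t^{\otimes3}\{(x,x',x''):\ x\approx x',\ x\approx x'',\ x'\not\approx x''\}.
\end{equation}

\begin{lemma}\label{poincare}
There is a function $\varrho_t\in[0,1]$ of $q_t$, with $\E\varrho_t\le4N\theta$, such that every $\varphi:\Omega_t\to[0,1]$ satisfies
\begin{equation}\label{PI}
\sum_{x\approx x'}\pi_t(x)\pi_t(x')\big(\varphi(x)-\varphi(x')\big)^2\le4\cD_t(\varphi)+\varrho_t.
\end{equation}
Furthermore, $\E\chi_t\le12N\theta$.
\end{lemma}

\begin{IEEEproof}
Condition as in Lemma \ref{signs}, on the event $\mathcal B$ that (D1)--(D4) hold. Write $\varphi(x)=\psi(\sigma)$, so that $\varphi(x')=\psi(-\sigma)$. By symmetry, $\E(\psi(\sigma)-\psi(-\sigma))^2\le4\Var\psi$. By (\ref{signPI}), the left side of (\ref{PI}) is therefore at most
\[
2\,\E\Big[1_{\mathcal B}\sum_F\big(\varphi(x)-\varphi(x^F)\big)^2\ \Big|\ q_t\Big],
\]
where $F$ runs over the supports of the components of $e$.

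Consider first the outcomes in $\mathcal B$ for which (D5) fails or some $F$ is not in $\cF$. They contribute at most $2N$ times their conditional probability. Let $\varrho_t$ be the minimum of this number and $1$; the truncation is harmless because the left side of (\ref{PI}) is at most $1$. Lemma \ref{gap} gives $\E\varrho_t\le4N\theta$. The other outcomes contribute at most $4\cD_t(\varphi)$, by (\ref{cond}) with $j=1$. This proves (\ref{PI}).

For the last assertion, fix $x''$, and let $\varphi$ be the indicator of $\{x:x\approx x''\}$. If $\varphi(x)=0$ and $\varphi(x^F)=1$, then $(x-x'')/2$ is weakly dilute but not dilute, by Lemma \ref{stable}. Average over $x''\sim\pi_t$ and over $q_t$. Lemma \ref{gap} and (\ref{list}) give $\E\cD_t(\varphi)\le2|\cF|e^{-L/2}\le2\theta$. The average of the left side of (\ref{PI}) is at least $\E\chi_t$, so $\E\chi_t\le8\theta+4N\theta$.
\end{IEEEproof}

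\subsection{Concentration of the Posterior on One Class}
So far, nothing prevents $\pi_t$ from having several well-separated modes. We exclude this by following the posterior in time. From here on, probabilities refer to the actual experiment. This changes the expectation of a $[0,1]$-valued function of $q_t$ by at most $\theta$.

\begin{lemma}\label{single}
For every $t$, $\E\,\pi_t^{\otimes2}\{x\not\approx x'\}$ is negligible.
\end{lemma}

\begin{IEEEproof}
We construct sets $\cC_t\subseteq\Omega_t$, determined by $(r^{(t)},\zeta_{\le t})$, such that
\begin{equation}\label{ind}
b_t\triangleq\pi_t^{\otimes2}\{x,x'\in\cC_t,\ x\not\approx x'\}\le\sqrt{3\chi_t}.
\end{equation}
Start with $\cC_0=\Omega_0$. Given $\cC_t$, let $\cC^+\subseteq\Omega_{t+1}$ consist of all extensions of its words, and put
\[
y=\pi_{t+1}(\cC^+),\qquad u=\pi_{t+1}^{\otimes2}\{x,x'\in\cC^+,\ x\not\approx x'\}.
\]
By part 3 of Lemma \ref{interp}, the pairs in $\cC^+$ with unrelated prefixes have mass at most $b_t/Z_t^2$. By Lemma \ref{stable}, the other pairs counted in $u$ have a weakly dilute disagreement. Hence
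\[
\E u\le\Pr(Z_t<\xi)+\xi^{-2}\E b_t+e^{-L/2}+\theta.
\]
By (\ref{ind}) and Lemma \ref{poincare}, $\E b_t=O(\sqrt{N\theta})$. Taking $\xi=\theta^{1/6}$, we obtain $\E u=O(Q^2\theta^{1/6})$.

Let $\cC_{t+1}$ consist of those $x\in\cC^+$ for which $\pi_{t+1}\{x'\in\cC^+:x'\not\approx x\}\le y/3$. If $d$ is the mass removed from $\cC^+$, then $dy/3\le u$ and $d\le y$. Therefore $d\le\sqrt{3u}$.

For any two words of $\cC_{t+1}$, the words related to both have mass at least $y/3$. Hence $b_{t+1}y/3\le\chi_{t+1}$. Since $b_{t+1}\le y$, inequality (\ref{ind}) holds at time $t+1$. The right side of (\ref{ind}) does not involve earlier times, so this error does not accumulate.

The events $x_{\le t}\in\cC_t$ and $x_{\le t+1}\in\cC^+$, for the transmitted word, are identical. By part 2 of Lemma \ref{interp},
\[
\E\pi_{t+1}(\cC_{t+1})\ge\E\pi_t(\cC_t)-4\theta-\sqrt{3\E u}.
\]
Thus $1-\E\pi_t(\cC_t)=O(NQ\theta^{1/12})$ for all $t$. The lemma follows from $\pi_t^{\otimes2}\{x\not\approx x'\}\le2(1-\pi_t(\cC_t))+b_t$.
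\end{IEEEproof}

\subsection{Proof of Theorem \ref{main}}
By Lemmas \ref{poincare} and \ref{single}, there is a nonnegative function $\varrho_t'$ of $q_t$, with negligible expectation, such that
\begin{equation}\label{WPI}
\Var_{\pi_t}\varphi\le2\cD_t(\varphi)+\varrho_t'\qquad\text{for all }\varphi:\Omega_t\to[0,1].
\end{equation}

Condition on $r$ and $\zeta$, and suppose first that round $t$ of Algorithm \ref{alg} starts from an exact sample of $\pi_t$. The chain $M_t$ is reversible, with eigenvalues in $[0,1]$. On this interval, $(1-y)y^{2j}\le1/(2j)$. Applying (\ref{WPI}) to $M_t^j\ell_t$, with $j=Q_1|\cF|$, we obtain
\[
\Var_{\pi_t}(M_t^j\ell_t)\le4/Q_1+\varrho_t'.
\]
The left side bounds the covariance of $\ell_t$ at any two distinct recorded times. Hence the average $\hat Z$ of $\ell_t$ over the recorded states has mean $Z_t$ and variance at most $5/Q_1+\varrho_t'$.

For a set $\cC\subseteq\Omega_{t+1}$, let $Y\le\hat Z$ be the average of $\sum_{b:(x,b)\in\cC}\ell_t(x,b)$ over the recorded states $x$. The round ends in $\cC$ with probability $\E[Y/\hat Z]$, whereas $\pi_{t+1}(\cC)=\E[Y/Z_t]$. The two differ by at most $\E|\hat Z-Z_t|/Z_t$. After averaging over $r$ and $\zeta$, the total variation error of the round is therefore at most
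\[
\Pr(Z_t<Q^{-4})+Q^4\sqrt{5/Q_1+\E\varrho_t'}\le1/Q,
\]
provided that $a$ is large enough.

Each round is a Markov kernel, so it does not increase the error inherited from earlier rounds. The errors of the $N$ rounds thus add up to at most $N/Q=\epsilon$. Averaging the output law over $\zeta$ cannot increase its distance from $\pi$. This proves part 1.

For parts 2 and 3, make $j=\lceil N/\epsilon^2\rceil$ independent runs with accuracy $\epsilon/2$. The marginals of $\nu$ and $\pi$ differ by at most $\|\nu-\pi\|_{\TV}$. The empirical frequencies have expected maximum error at most $\sqrt{N/(4j)}\le\epsilon/2$, which gives part 2.

For part 3, output the sampled word $\hat x$ that minimizes $\|r-H\hat x\|$. If $x^*$ is an ML word, the excess WER is
\[
\E[\pi(x^*)-\pi(\hat x)]\le\E\big[\pi(x^*)(1-\nu(x^*))^j\big]\le\E\|\nu-\pi\|_{\TV}+1/j\le\epsilon.
\]
This completes the proof. \hfill$\blacksquare$

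\section{Implications for ML Detection}
\subsection{ML Performance at All SNR Values}
On a wide class of channels, condition (\ref{hyp}) can fail only when ML detection fails as well.

\begin{theorem}\label{allsnr}
Fix $K\ge1$ and $\alpha>1/2$, and write $\mathsf s=\sum_ih_i^2>0$ for the matched-filter SNR. Suppose that
\begin{enumerate}
\item $|V|\ge N^{1/K}$;
\item $S(\omega)\le\mathsf s(\ln N)^K$ at all frequencies;
\item $S(\omega)\ge\mathsf s/K$ on at least a fraction $\alpha$ of the frequencies.
\end{enumerate}
Then a randomized detector running in time $N^{O(K)}$ achieves
\begin{equation}\label{wer}
\mathrm{WER}\le(1+o(1))\,\mathrm{WER}_{\mathrm{ML}}+N^{-K}
\end{equation}
as $N\to\infty$, uniformly over all such channels and all values of $\mathsf s$.
\end{theorem}

\begin{IEEEproof}
Take $\epsilon=N^{-K}$. If $\mathsf s\ge\frac12\ln|V|$, then $\Lambda\le2K(K+1)\mathsf s$. Hence
\[
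\gamma\ge(\mathsf s/K)^\alpha\Lambda^{\alpha-1}\ge c\,\mathsf s^{2\alpha-1},\qquad \ln(B+\Lambda)=O(\ln\mathsf s),
\]
with constants depending only on $K$ and $\alpha$. Thus (\ref{hyp}) holds for large $N$, and Theorem \ref{main} applies.

If $\mathsf s<\frac12\ln|V|$, it suffices to show that $\mathrm{WER}_{\mathrm{ML}}\to1$. Negating $x_t$ increases the likelihood if $\xi_t\triangleq-x_t(H^Tz)_t/\sqrt{\mathsf s}$ exceeds $\sqrt{\mathsf s}$. Given $x$, the $\xi_t$ are standard Gaussians whose correlation matrix has norm at most $(\ln N)^K$. The squares of the entries in each row therefore sum to at most $(\ln N)^K$. We can thus choose greedily $k\ge|V|/(4(\ln N)^K)$ of these variables with pairwise correlations at most $1/2$.

By Slepian's inequality, their maximum stochastically dominates $(w_0+\max_{1\le i\le k}w_i)/\sqrt2$, where the $w_i$ are independent standard Gaussians. This is $(1+o(1))\sqrt{\ln|V|}$ in probability, which exceeds $\sqrt{\mathsf s}$.
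\end{IEEEproof}

\subsection{Two-Dimensional Channels}
\begin{corollary}
Fix any nonzero 2-D impulse response $(h_{i,j})_{0\le i,j\le d}$. For $k\times k$ pages of uncoded data surrounded by zeros, and for any fixed $K$, a detector running in time polynomial in $k$ satisfies (\ref{wer}) as $k\to\infty$, uniformly in the noise variance.
\end{corollary}

\begin{IEEEproof}
Scan the page row by row, inserting $d$ zeros between rows. This gives the 1-D channel $h(D)=\sum_{i,j}h_{i,j}D^{i(k+d)+j}$, with $|V|=k^2$ and $N=(k+d)^2$. We have $S\le(d+1)^2\mathsf s$. By Jensen's formula, the geometric mean of $S$ is at least the square of the first nonzero tap, which is a fixed multiple of $\mathsf s$.

The nonnegative function $\ln((d+1)^2\mathsf s/S)$ therefore has bounded mean. By Markov's inequality, $S/\mathsf s$ is bounded below on three quarters of the frequencies, uniformly in $k$. Theorem \ref{allsnr} applies after increasing $K$.
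\end{IEEEproof}

The same proof works in any fixed dimension. In contrast to the 2-D result of \cite{TS}, no sign condition is needed, although the guarantee now concerns the error rate rather than every received array.

\subsection{LP-Improper Channels}
Let $\lambda_j=-\sum_ih_ih_{i+j}$. If $\sum_{j\ge1}|\lambda_j|>|\lambda_0|$, the WER of LP detection tends to $1$ with the block length, at every SNR \cite[Theorem 3]{TS}.

Consider the ideal low-pass filter that passes a fraction $\alpha_0\in(1/2,1)$ of the band, truncated to its $\mu+1$ central taps. This models faster-than-Nyquist signaling at less than twice the Nyquist rate. As $\mu$ grows, $\lambda_j/\lambda_0$ tends to $\sin(\pi\alpha_0j)/(\pi\alpha_0j)$, which is not absolutely summable. The channel is therefore LP-improper for all large $\mu$.

On the other hand, the truncated frequency responses are uniformly bounded and converge in mean square to the ideal one. Conditions 2 and 3 of Theorem \ref{allsnr} thus hold for any $\alpha\in(1/2,\alpha_0)$ and all large $\mu$, with $K$ independent of $\mu$. Hence (\ref{wer}) is achieved in polynomial time on these channels, even if the memory is as large as the block length.

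\section{Conclusion}
We have shown that the posterior of uncoded binary data on any ISI channel can be sampled to accuracy $\epsilon$ in time polynomial in the block length, the memory, and $1/\epsilon$, under the SNR condition (\ref{hyp}). On channels that pass more than half of the band and have no very large spectral peak, this gives the ML word error rate at all SNR values, in the sense of (\ref{wer}). The obstacles met by LP detection on such channels are therefore due to the relaxation, and not to the detection problem.

The guarantees are averages over the channel output, and the detector does not certify that its decision is the ML word. The constants are also far too large for direct use. We have not removed the $\ln\ln N$ dependence from (\ref{hyp}). We also do not know whether Theorem \ref{allsnr} extends to passbands of at most one half; in our proof, that restriction comes from the logarithmic variance of the dither.

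\end{document}
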